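# The Price of Streaming for Nuclear-Norm Imputation of Matrices and Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming imputation scheme must release each completed column before the next one is seen, whereas the batch nuclear-norm estimator completes all columns in hindsight. This paper determines what that restriction costs when nothing is assumed about the data or the sampling pattern. For $P\times T$ matrices and $n=\min(P,T)$, the best achievable ratio between the streaming and batch objectives lies between $\frac1\pi\ln(2n+1)$ and $\frac1\pi\ln n+9$. The lower bound holds for randomized schemes on rank-one data. The upper bound is met by a deterministic algorithm that stores one $P\times P$ matrix and accepts any nonnegative convex losses. The same algorithm adapts to the spectrum of the batch solution: $n$ can be divided by the effective rank of that solution, and the resulting bound is optimal within an additive $O(\ln\ln n)$. For streaming tensors, the price is logarithmic under regularization of the unfoldings, but polynomial under Frobenius regularization of the PARAFAC factors.

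## I. Introduction

Traffic monitors, recommender systems, and imaging devices deliver incomplete measurements over time, and the missing values are often needed at once. An imputed value that has raised an alarm or reached a user cannot be taken back. The quality of a real-time scheme therefore rests on the values it actually releases.

Consider incomplete vectors in $\mathbb R^P$ that arrive at times $t=1,2,\ldots$. The standard batch estimator fits the observed entries under a nuclear-norm penalty [2]. Mardani, Mateos, and Giannakis [1] derived subspace trackers from this criterion that release an imputed vector $\hat{\mathbf x}_t$ at every step. For i.i.d. data, bounded iterates, and under a qualification inequality, they argue that the batch optimality conditions are met asymptotically. That statement concerns the matrix obtained by *refitting all past columns* to the latest subspace. It leaves a basic question open: how close to the batch optimum can the *released* matrix $[\hat{\mathbf x}_1,\ldots,\hat{\mathbf x}_T]$ be kept, at a finite time and on an arbitrary stream?

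The question also arises when the slices of a tensor arrive sequentially. There, [1] penalizes the Frobenius norms of the parallel factor analysis (PARAFAC) factors [19], while a common alternative penalizes the nuclear norms of the unfoldings [18].

**Relation to prior work.** Subspace trackers for incomplete data include [3], [4], and recovery guarantees are available under incoherence and slow subspace change [5]. The scheme in [6] updates the whole batch solution, and so revises the past. Online matrix prediction [7] bounds regret when each predicted entry is followed by feedback. None of these compares irrevocable completions with the batch objective.

Such comparisons belong to competitive analysis, and the proof here follows the online primal-dual method [8]. The general results for norm objectives in [9], [10] require norms that are monotone in the entries, which the nuclear norm is not. Closest in technique is [11], which combines smoothing with a resolvent representation to *maximize* trace functions under a budget. The posterior-matching principle of [10], together with noncommutative martingale inequalities [12], [13], suggests a logarithmic ratio, but supplies neither an algorithm nor the constant.

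Three further ingredients have precedents. The smoothed potential used below is that of full-matrix AdaGrad [14]. A matrix closely related to the dual certificate is bounded in [15], with unspecified constants and with logarithms that depend on the scale of the data. The constant $1/\pi$ is familiar from triangular truncation [16].

**Contributions.** The optimal competitive ratio for nuclear-norm imputation is shown to be
$$\tfrac1\pi\ln\min(P,T)+O(1).$$
No competitive guarantee for this problem appears to have been published. The algorithm of Section III attains this ratio without knowing the scale or rank of the data. Section IV establishes the guarantee, refines it in terms of the spectrum of the batch solution, and gives matching lower bounds. Section V shows that the two tensor regularizers have very different prices. Conclusions are in Section VI, and the longer proofs are in the Appendix.

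*Notation:* Matrices and vectors are bold, tensors are underlined, and $(\cdot)'$ is transposition. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. Singular values $\sigma_i(\cdot)$ are in decreasing order. The matrix with columns $\mathbf v_t$ is written $[\mathbf v_t]$. For $\mathbf X\ne\mathbf 0$ and $p_i:=\sigma_i(\mathbf X)/\|\mathbf X\|_*$, the effective rank [17] is $\operatorname{erank}(\mathbf X):=\exp(-\sum_ip_i\ln p_i)$, which lies between $1$ and $\operatorname{rank}(\mathbf X)$.

## II. Preliminaries and Problem Statement

### A. Irrevocable imputation

At time $t$, the entries of $\mathbf y_t\in\mathbb R^P$ indexed by $\omega_t$ are revealed. Let $\mathcal P_{\omega_t}$ set the other entries to zero. Two losses are of main interest:

- **(L1)** the least-squares loss $f_t(\mathbf x)=\frac1{2\lambda}\|\mathcal P_{\omega_t}(\mathbf y_t-\mathbf x)\|^2$, with $\lambda>0$ fixed;
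- **(L2)** the exact-fit loss, which is $0$ if $\mathcal P_{\omega_t}(\mathbf y_t-\mathbf x)=\mathbf 0$ and $+\infty$ otherwise.

For $\mathbf X=[\mathbf x_1,\ldots,\mathbf x_T]$, the batch problem is
$$\text{(P1)}\qquad J_T^*:=\min_{\mathbf X}J_T(\mathbf X),\qquad J_T(\mathbf X):=\sum_{t=1}^Tf_t(\mathbf x_t)+\|\mathbf X\|_*.$$
Under (L1), this is the batch estimator of [1] with its cost divided by $\lambda$.

An *online scheme* chooses $\hat{\mathbf x}_t$ as a measurable function of $f_1,\ldots,f_t$ and, possibly, of internal randomness. Write $\hat{\mathbf X}_T:=[\hat{\mathbf x}_1,\ldots,\hat{\mathbf x}_T]$. The *price of streaming* $\varrho(P,T)$ is the infimum of the numbers $\varrho$ for which some online scheme satisfies
$$\mathbb E\,J_T(\hat{\mathbf X}_T)\le\varrho\,J_T^*$$
on every stream of length $T$.

### B. Challenges facing a competitive scheme

Simple rules can pay a polynomial price. Suppose the $P\times P$ all-ones matrix is observed where a Hadamard matrix $\mathbf H$ is positive. Then $J_P^*\le P$, while filling with zeros gives $(\mathbf H+\mathbf 1\mathbf 1')/2$, whose nuclear norm is at least $(P^{3/2}-P)/2$.

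It is more natural to minimize the increase of $J_t$ greedily. A sharp guarantee then faces three difficulties:

- **(c1)** Very small singular values of the past output have a large influence on the next decision.
- **(c2)** The gradient of the increase determines the increase only up to a factor of two.
- **(c3)** Any smoothing must match the unknown size of $J_T^*$, and the usual remedy of guessing and restarting inflates the leading constant.

## III. Online Nuclear-Norm Imputation

### A. An averaged greedy step

Let $\mathbf G_t:=\hat{\mathbf X}_t\hat{\mathbf X}_t'$. To address (c1), take a smoothing level $a_t>0$, set $\mathbf S_t:=\mathbf G_{t-1}+a_t^2\mathbf I$, and define
$$\phi_t(\mathbf x):=\operatorname{tr}(\mathbf S_t+\mathbf x\mathbf x')^{1/2}-\operatorname{tr}\mathbf S_t^{1/2}.\tag{1}$$
The first term equals $\|[\mathbf S_t^{1/2},\mathbf x]\|_*$. Hence $\phi_t$ is nonnegative, convex, and $1$-Lipschitz. Its gradient is $(\mathbf S_t+\mathbf x\mathbf x')^{-1/2}\mathbf x$.

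To address (c2), this increment is averaged along the segment from $\mathbf 0$ to $\mathbf x$. A small quadratic term with scale $b_t>0$ is also added:
$$h_t(\mathbf x):=\int_0^1\frac{\phi_t(v\mathbf x)}{v}\,dv+\frac{\|\mathbf x\|^2}{8b_t},\qquad \hat{\mathbf x}_t:=\arg\min_{\mathbf x}\{f_t(\mathbf x)+h_t(\mathbf x)\}.\tag{2}$$
The function $h_t$ is smooth and strongly convex. Substituting $u=v^2$ gives
$$\mathbf z_t:=\nabla h_t(\hat{\mathbf x}_t)=\frac12\int_0^1(\mathbf S_t+u\hat{\mathbf x}_t\hat{\mathbf x}_t')^{-1/2}\hat{\mathbf x}_t\,du+\frac{\hat{\mathbf x}_t}{4b_t}.\tag{3}$$
The purpose of the averaging is the exact identity
$$d_t:=f_t(\hat{\mathbf x}_t)+\mathbf z_t'\hat{\mathbf x}_t=f_t(\hat{\mathbf x}_t)+\phi_t(\hat{\mathbf x}_t)+\frac{\|\hat{\mathbf x}_t\|^2}{4b_t},\tag{4}$$
which follows by integrating the derivative of $u\mapsto\operatorname{tr}(\mathbf S_t+u\hat{\mathbf x}_t\hat{\mathbf x}_t')^{1/2}$. The number $d_t\ge0$ is called the *charge* of step $t$. Since $-\mathbf z_t$ is a subgradient of $f_t$ at $\hat{\mathbf x}_t$,
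$$d_t\le f_t(\mathbf x)+\mathbf z_t'\mathbf x\qquad\text{for all }\mathbf x.\tag{5}$$

### B. Tracking the scale

Fix an integer $n\ge\min(P,T)$. The choice $n=P$ needs no knowledge of the horizon. Define
$$K:=\tfrac1\pi\ln n+\tfrac92,\qquad F_t:=\|\hat{\mathbf X}_t\|_F,\qquad D_t:=\sum_{\tau\le t}d_\tau,\qquad \nu_t:=\min_{\mathbf x}\{f_t(\mathbf x)+\|\mathbf x\|\}.$$
To address (c3), the two scales grow with the output, and no restart takes place:
$$b_t:=\max\Big\{b_{t-1},\ F_{t-1},\ \frac{12D_{t-1}}K,\ 18\nu_t\Big\},\qquad a_t:=\frac{b_t}{8n}.\tag{6}$$

> **Algorithm 1: Averaged greedy imputation**
>
> **input** $n$ and the losses $f_1,f_2,\ldots$
>
> **initialize** $\mathbf G_0=\mathbf 0$ and $b_0=D_0=F_0=0$.
>
> **for** $t=1,2,\ldots$ **do**
> 1. Compute $b_t$ and $a_t$ from (6).
> 2. If $b_t=0$, set $\hat{\mathbf x}_t=\mathbf 0$ and $d_t=0$. Otherwise obtain $\hat{\mathbf x}_t$ from (2) and $d_t$ from (4).
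> 3. Set $\mathbf G_t=\mathbf G_{t-1}+\hat{\mathbf x}_t\hat{\mathbf x}_t'$, $D_t=D_{t-1}+d_t$, and $F_t=(\operatorname{tr}\mathbf G_t)^{1/2}$.
> 4. **release** $\hat{\mathbf x}_t$.

**Remark 1 (Computational cost).** The state has $O(P^2)$ entries regardless of $T$. After one $O(P^3)$ eigendecomposition of $\mathbf S_t$, each gradient is a one-dimensional integral:
$$\nabla h_t(\mathbf x)=\frac1\pi\int_0^\infty\frac{\ln(1+q_s)}{q_s}(\mathbf S_t+s^2\mathbf I)^{-1}\mathbf x\,ds+\frac{\mathbf x}{4b_t},\qquad q_s:=\mathbf x'(\mathbf S_t+s^2\mathbf I)^{-1}\mathbf x.$$
The identity $\operatorname{tr}\mathbf A^{1/2}=\min_{\mathbf W\succ0}\frac12\operatorname{tr}(\mathbf W+\mathbf W^{-1}\mathbf A)$ shows that $\nabla^2\phi_t\preceq\mathbf I/a_t$. Thus $h_t$ has condition number at most $16n+1$, and proximal gradient iterations solve (2) at a linear rate. The analysis assumes exact minimizers. For small ranks, a step is more expensive than one of the trackers in [1].

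## IV. Performance Guarantees

The upper bounds use a single assumption.

**(A1)** Each $f_t:\mathbb R^P\to[0,\infty]$ is proper, closed, and convex.

Besides (L1) and (L2), this covers robust losses and general linear measurements of each column. Since Algorithm 1 is deterministic, the losses may depend on its earlier outputs.

### A. Competitive analysis

**Proposition 1.** *Under (A1), for every $T$ with $\min(P,T)\le n$, Algorithm 1 satisfies*
$$J_T(\hat{\mathbf X}_T)\le\Big(\frac1\pi\ln n+9\Big)J_T^*.$$
*With $n=P$, the bound holds at all times simultaneously.*

The proof is in the Appendix and has two main steps.

**(S1)** The charges pay for the released matrix, up to a remainder controlled by the scale rule (6).

**(S2)** After early columns are slightly discounted, $[\mathbf z_t]$ has spectral norm at most $K$. By (5), it then certifies that the total charge is at most about $KJ_T^*$.

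For (S2), $\mathbf z_t$ is written as an integral of resolvents over a parameter $s$. For each $s$, the outer products telescope in time and contribute at most $ds/(\pi s)$ to the norm. Only the range $a_T\le s\le b_T$ contributes more than a constant, and it gives $\frac1\pi\ln(8n)$.

### B. Adaptation to the spectrum

The same algorithm does better when the batch solution has a spread spectrum.

**Proposition 2.** *In the setting of Proposition 1, every nonzero $\mathbf X\in\mathbb R^{P\times T}$ satisfies*
$$J_T(\hat{\mathbf X}_T)\le\Big(\frac1\pi\ln\frac{n}{\operatorname{erank}(\mathbf X)}+\ln K+\frac{11}2\Big)J_T(\mathbf X).$$

Here $\ln K=O(\ln\ln n)$, and $\mathbf X$ may be taken to be a solution of (P1). The proof is in the Appendix.

### C. Optimality

The hard streams describe sensors that come into service one after another.

**Proposition 3.** *Let $n=\min(P,T)$.*

*(a) Under (L1) with any $\lambda>0$, and under (L2), $\varrho(P,T)\ge\frac1\pi\ln(2n+1)$. Rank-one data suffice.*

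*(b) Let $s_1,\ldots,s_r>0$ with $r\le n/2$. Under (L2), for every online scheme there is a stream such that (P1) has a solution $\mathbf X$ with nonzero singular values $s_1,\ldots,s_r$, and*
$$\mathbb E\,J_T(\hat{\mathbf X}_T)\ge\frac1\pi\ln\frac n{\operatorname{erank}(\mathbf X)}\;J_T^*.$$

*Proof.* Let $\mathbf U_m$ be the $m\times m$ matrix with ones on and above the diagonal and zeros below it. Its singular values are the classical numbers $\big[2\sin\frac{(2k-1)\pi}{4m+2}\big]^{-1}$, $k=1,\ldots,m$. Hence
$$\|\mathbf U_m\|_*\ge\frac{2m+1}\pi\sum_{k=1}^m\frac1{2k-1}\ge\frac m\pi\ln(2m+1).$$

Take any $s_i>0$ and positive integers $m_i$ with $\sum_im_i\le n$. Let $\mathbf B\in\mathbb R^{P\times T}$ be block diagonal with $m_i\times m_i$ blocks $(s_i/m_i)\mathbf 1\mathbf 1'$, padded with zeros. Let $\boldsymbol\epsilon\in\{\pm1\}^P$ be uniformly random, and put $\mathbf X=\operatorname{diag}(\boldsymbol\epsilon)\mathbf B$. Reveal all of $\mathbf X$ except the strictly lower triangle of each block.

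The nuclear norm of any completion is at least the sum of its absolute diagonal entries, which is $\sum_is_i=\|\mathbf X\|_*$. So $\mathbf X$ solves (P1) under (L2).

Consider a scheme with finite expected cost. A missing position $(j,t)$ has $j>t$, and the data up to time $t$ involve only $\epsilon_1,\ldots,\epsilon_t$. The value imputed there is therefore independent of $\epsilon_j$. It follows that $\mathbb E[\operatorname{diag}(\boldsymbol\epsilon)\hat{\mathbf X}_T]$ is block diagonal with blocks $(s_i/m_i)\mathbf U_{m_i}$. By Jensen's inequality,
$$\mathbb E\|\hat{\mathbf X}_T\|_*=\mathbb E\|\operatorname{diag}(\boldsymbol\epsilon)\hat{\mathbf X}_T\|_*\ge\frac1\pi\sum_is_i\ln(2m_i+1),$$
and some fixed $\boldsymbol\epsilon$ attains this bound.

One block of size $n$ gives (a) under (L2). For (b), put $p_i=s_i/\sum_js_j$ and $m_i=\lceil np_i/2\rceil$. Then $\sum_im_i\le n$ and $2m_i+1\ge np_i$, which gives the claim.

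Under (L1), overwrite the observed entries of $\hat{\mathbf X}_T$ by the data. This defines an exact-fit online scheme with output $\hat{\mathbf X}_T+\mathbf E$, and
$$J_T(\hat{\mathbf X}_T)\ge\frac{\|\mathbf E\|_F^2}{2\lambda}+\|\hat{\mathbf X}_T+\mathbf E\|_*-\sqrt n\,\|\mathbf E\|_F\ge\|\hat{\mathbf X}_T+\mathbf E\|_*-\frac{\lambda n}2.$$
With one block, $J_T^*\le s_1$. Letting $s_1\to\infty$ completes (a). ∎

Propositions 1 and 3 answer the question of Section I. For both losses and $n=\min(P,T)$,
$$\boxed{\ \frac1\pi\ln(2n+1)\ \le\ \varrho(P,T)\ \le\ \frac1\pi\ln n+9.\ }$$
Randomization, unlimited memory, and a promise of rank one can together improve on the guarantee of Algorithm 1 by at most an additive constant.

## V. Online Tensor Imputation

Now let the slices $\mathbf X_t\in\mathbb R^{M\times N}$ of a tensor $\underline{\mathbf X}$ be imputed one at a time, with $N\le M\le T$. The price of streaming is defined as before, with a tensor regularizer in place of the nuclear norm.

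### A. Regularization of the unfoldings

Let $\mathcal A_1(\mathbf X)=\mathbf X$, $\mathcal A_2(\mathbf X)=\mathbf X'$, and $\mathcal A_3(\mathbf X)=\operatorname{vec}(\mathbf X)$. Up to transposition, the three unfoldings are $\mathbf X_{(k)}=[\mathcal A_k(\mathbf X_1),\ldots,\mathcal A_k(\mathbf X_T)]$.

**Proposition 4.** *For the regularizer $\frac13\sum_{k=1}^3\|\mathbf X_{(k)}\|_*$, under (L1) or (L2), the price of streaming lies between $\frac2{3\pi}\ln(2M+1)$ and $\frac1\pi\ln(MN)+9$.*

The upper bound is attained by Algorithm 1 with one Gram matrix per unfolding. Details are in the Appendix.

### B. Regularization of the PARAFAC factors

Up to a constant factor, the regularizer of [1], [19] is
$$\Gamma(\underline{\mathbf X}):=\inf\frac13\sum_r\big(\|\mathbf a_r\|^2+\|\mathbf b_r\|^2+\|\mathbf c_r\|^2\big)=\inf\sum_r\big(\|\mathbf a_r\|\|\mathbf b_r\|\|\mathbf c_r\|\big)^{2/3}.$$
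The infima are over decompositions $\underline{\mathbf X}=\sum_r\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$ into any number of outer products. They agree by rescaling the factors and applying the arithmetic–geometric mean inequality.

**Proposition 5.** *For the regularizer $\Gamma$, under (L1) or (L2), the price of streaming is at least $e^{-2/3}M^{1/3}$, even on rank-one tensors. Under (L2), it is at most $M^{1/3}N^{2/3}\big(\frac1\pi\ln M+9\big)^{2/3}$.*

Thus no streaming scheme stays within a polylogarithmic factor of the batch tensor estimator of [1]. Under (L2) and for bounded $N$, the exponent $1/3$ is exact. Since $\Gamma$ is not convex, the proof in the Appendix replaces the averaging argument of Proposition 3 by a determinant argument.

## VI. Concluding Summary

This paper quantified the cost of releasing imputed values irrevocably. For nuclear-norm regularization, the optimal ratio to the batch objective is $\frac1\pi\ln\min(P,T)$ up to an additive constant, and an averaged greedy rule attains it on every stream. The rule also adapts to the effective rank of the batch solution. For tensors, the price is logarithmic or polynomial depending on the regularizer. All guarantees concern the objective value, since no model is assumed for the unobserved entries.

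Three questions remain open. The first is whether the $\ln\ln n$ term in Proposition 2 is needed. The second is the exact exponent for the PARAFAC regularizer on square slices, which Proposition 5 places between $1/3$ and $1$ under (L2). The third is whether the optimal ratio can be reached with memory subquadratic in $P$.

## Appendix

The times with $b_t=0$ form an initial segment on which $\nu_t=0$, and hence $f_t(\mathbf 0)=0$. They incur no cost and are omitted from all sums below. The corresponding columns of the dual matrices are set to zero. Assume $b_T>0$, since otherwise the algorithm has zero cost.

### A. Three lemmas

**Lemma 1.** *For every $t$,*
$$F_t^2\le\tfrac54b_t^2,\qquad D_t\le\tfrac K{10}b_t.\tag{7}$$
*Moreover,*
$$J_T(\hat{\mathbf X}_T)\le D_T+\frac{b_T}8-\frac{F_T^2}{4b_T}.\tag{8}$$

*Proof.* Put $\kappa=\|\hat{\mathbf x}_t\|/b_t$. Since $\phi_t$ is $1$-Lipschitz, $\|\mathbf z_t\|\le1+\kappa/4$. Apply (5) at the minimizer that defines $\nu_t$. With (4) and (6), this gives
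$$\frac{\kappa^2b_t}4\le d_t\le\Big(1+\frac\kappa4\Big)\nu_t\le\Big(1+\frac\kappa4\Big)\frac{b_t}{18}.$$
Hence $\kappa\le1/2$ and $d_t\le b_t/16$. Now (7) follows from $F_{t-1}\le b_t$, $D_{t-1}\le Kb_t/12$, and $K\ge9/2$.

Next, let $\Phi(\mathbf G,a):=\operatorname{tr}(\mathbf G+a^2\mathbf I)^{1/2}-Pa$, which is nonincreasing in $a$. Because $a_t\ge a_{t-1}$,
$$\phi_t(\hat{\mathbf x}_t)=\Phi(\mathbf G_t,a_t)-\Phi(\mathbf G_{t-1},a_t)\ge\Phi(\mathbf G_t,a_t)-\Phi(\mathbf G_{t-1},a_{t-1}).$$
Since $\operatorname{rank}\mathbf G_T\le n$, summing gives
$$\sum_t\phi_t(\hat{\mathbf x}_t)\ge\Phi(\mathbf G_T,a_T)\ge\|\hat{\mathbf X}_T\|_*-na_T=\|\hat{\mathbf X}_T\|_*-b_T/8.$$
Also $\sum_t\|\hat{\mathbf x}_t\|^2/b_t\ge F_T^2/b_T$. Summing (4) proves (8). ∎

For $s>0$, define
$$\mathbf R_t(u,s):=(\mathbf S_t+s^2\mathbf I+u\hat{\mathbf x}_t\hat{\mathbf x}_t')^{-1},\qquad\boldsymbol\zeta_t(s):=\int_0^1\mathbf R_t(u,s)\hat{\mathbf x}_t\,du.$$
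The formula $\mathbf A^{-1/2}=\frac2\pi\int_0^\infty(\mathbf A+s^2\mathbf I)^{-1}ds$ turns (3) into
$$\mathbf z_t=\frac1\pi\int_0^\infty\boldsymbol\zeta_t(s)\,ds+\frac{\hat{\mathbf x}_t}{4b_t}.\tag{9}$$

**Lemma 2.** *For $\tau\le T$ and $s>0$,*
$$\sum_{t=\tau}^T\boldsymbol\zeta_t(s)\boldsymbol\zeta_t(s)'\preceq\frac{\mathbf I}{a_\tau^2+s^2}-\big(\mathbf G_T+(a_T^2+s^2)\mathbf I\big)^{-1}.$$

*Proof.* One has $\partial_u\mathbf R_t=-\mathbf R_t\hat{\mathbf x}_t\hat{\mathbf x}_t'\mathbf R_t$. The Cauchy–Schwarz inequality in $u$ therefore gives
$$\boldsymbol\zeta_t(s)\boldsymbol\zeta_t(s)'\preceq\mathbf R_t(0,s)-\mathbf R_t(1,s).$$
Since $a_{t+1}\ge a_t$, it holds that $\mathbf R_{t+1}(0,s)\preceq\mathbf R_t(1,s)$. The sum is thus at most $\mathbf R_\tau(0,s)-\mathbf R_T(1,s)$. Finally, $\mathbf R_\tau(0,s)\preceq(a_\tau^2+s^2)^{-1}\mathbf I$. ∎

**Lemma 3.** *There are weights $\eta_t\in[0,1]$ such that*
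$$\|[\eta_t\mathbf z_t]\|\le K\qquad\text{and}\qquad\sum_t(1-\eta_t)d_t\le b_T/8.$$

*Proof.* Put $B=5/2$, $\ell=K-B$, and $w_t=(b_t/b_T)^{1/4}\le1$. Split $\mathbf z_t=\mathbf p_t+\mathbf r_t$, where $\mathbf p_t=\frac1\pi\int_{a_T}^{b_T}\boldsymbol\zeta_t(s)\,ds$. Lemma 2 gives $\|[\boldsymbol\zeta_t(s)]\|\le1/s$, so
$$\|[\mathbf p_t]\|\le\tfrac1\pi\ln(8n)\le\ell.$$
By (9), the matrix $[w_t\mathbf r_t]$ has three parts.

*(i) The range $s<a_T$.* For $0<v<1$, the times with $w_t^2>v$ form a final segment on which $a_t>v^2a_T$. By Lemma 2,
$$\sum_tw_t^2\boldsymbol\zeta_t\boldsymbol\zeta_t'=\int_0^1\sum_{t:\,w_t^2>v}\boldsymbol\zeta_t\boldsymbol\zeta_t'\,dv\preceq\int_0^\infty\frac{dv}{v^4a_T^2+s^2}\,\mathbf I=\frac{\pi}{2\sqrt2}\,a_T^{-1/2}s^{-3/2}\,\mathbf I.$$
Taking square roots and integrating over $(0,a_T)$ bounds the norm of this part by $\frac4\pi\big(\frac\pi{2\sqrt2}\big)^{1/2}<1.35$.

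*(ii) The range $s>b_T$.* Here $\|\boldsymbol\zeta_t(s)\|\le\|\hat{\mathbf x}_t\|/s^2$. By (7), this part has norm at most $F_T/(\pi b_T)<0.36$.

*(iii) The quadratic term.* By (7) and comparison with an integral,
$$\sum_t\frac{w_t^2\|\hat{\mathbf x}_t\|^2}{b_t^2}\le\frac{(5/4)^{3/4}}{b_T^{1/2}}\sum_{t:\,F_t>0}\frac{F_t^2-F_{t-1}^2}{(F_t^2)^{3/4}}\le4\Big(\frac54\Big)^{3/4}\Big(\frac{F_T}{b_T}\Big)^{1/2}\le5.$$
This part has Frobenius norm at most $\sqrt5/4<0.56$.

Consequently $\|[w_t\mathbf r_t]\|\le B$. For a unit vector $\mathbf e$, the Cauchy–Schwarz inequality gives
$$\sum_t\frac{(\mathbf e'\mathbf z_t)^2}{\ell+Bw_t^{-2}}\le\sum_t\Big[\frac{(\mathbf e'\mathbf p_t)^2}\ell+\frac{w_t^2(\mathbf e'\mathbf r_t)^2}B\Big]\le\ell+B=K.$$
Choose
$$\eta_t:=\Big(\frac K{\ell+Bw_t^{-2}}\Big)^{1/2}=\Big(1+\frac BK(w_t^{-2}-1)\Big)^{-1/2}.$$
Then $\|[\eta_t\mathbf z_t]\|\le K$, and $1-\eta_t\le\frac B{2K}(w_t^{-2}-1)$. By (7),
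$$\sum_t\frac{d_t}{w_t^2}\le\sqrt{\frac{Kb_T}{10}}\sum_{t:\,D_t>0}\frac{d_t}{\sqrt{D_t}}\le2\sqrt{\frac{Kb_TD_T}{10}}\le D_T+\frac{Kb_T}{10}.$$
Hence $\sum_t(1-\eta_t)d_t\le\frac B{2K}\cdot\frac{Kb_T}{10}=\frac{b_T}8$. ∎

### B. Proof of Proposition 1

Let $\mathbf X$ solve (P1). Apply (5) at its columns, multiply by $\eta_t$, and sum. Lemma 3 and the duality of the spectral and nuclear norms give
$$D_T\le\sum_tf_t(\mathbf x_t)+K\|\mathbf X\|_*+\frac{b_T}8\le KJ_T^*+\frac{b_T}8.\tag{10}$$
By (8), it follows that $J_T(\hat{\mathbf X}_T)\le KJ_T^*+\Delta$, where $\Delta:=(b_T^2-F_T^2)/(4b_T)$. It remains to show that
$$\Delta\le\tfrac92J_T^*.\tag{11}$$
Since $F_t$ and $D_t$ are nondecreasing, (6) leaves three cases.

1. If $b_T=F_{T-1}$, then $\Delta\le0$.
2. If $b_T=12D_{T-1}/K$, then (10) gives $b_T\le12J_T^*+\frac3{2K}b_T\le12J_T^*+b_T/3$. Thus $b_T\le18J_T^*$.
3. If $b_T=18\nu_t$ for some $t\le T$, then $\nu_t\le f_t(\mathbf x_t)+\|\mathbf x_t\|\le J_T^*$. Again $b_T\le18J_T^*$.

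As $\Delta\le b_T/4$, (11) holds in every case. Finally, $K+\frac92=\frac1\pi\ln n+9$. ∎

### C. Proof of Proposition 2

Let $\tau$ be the first time with $b_\tau>b_T/K$. By (7), $D_{\tau-1}\le b_T/10$. Summing (5) over $t\ge\tau$ gives
$$D_T\le\frac{b_T}{10}+\sum_tf_t(\mathbf x_t)+\sum_{t\ge\tau}\mathbf z_t'\mathbf x_t.\tag{12}$$
Let $\mathbf Z(s)$ have columns $\boldsymbol\zeta_t(s)$ for $t\ge\tau$ and zero columns before. By (9), the last sum in (12) has three parts.

*(i) The range $s<a_T$.* Lemma 2 gives $\|\mathbf Z(s)\|\le(a_T^2/K^2+s^2)^{-1/2}$. The contribution is at most $\frac1\pi\operatorname{arcsinh}(K)\|\mathbf X\|_*\le\frac1\pi\ln(3K)\|\mathbf X\|_*$.

*(ii) The range $s>a_T$.* Put $\mu_i:=(\sigma_i(\hat{\mathbf X}_T)^2+a_T^2)^{1/2}$. Lemma 2 and the monotonicity of eigenvalues give
$$\sigma_i(\mathbf Z(s))\le\frac{\mu_i}{s\sqrt{\mu_i^2+s^2}}.$$
The integral of the right side over $(a_T,\infty)$ is $\operatorname{arcsinh}(\mu_i/a_T)\le\ln\big(3+2\sigma_i(\hat{\mathbf X}_T)/a_T\big)$. By von Neumann's trace inequality and then the concavity of the logarithm, the contribution is at most
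$$\frac1\pi\sum_i\sigma_i(\mathbf X)\ln\Big(3+\frac{2\sigma_i(\hat{\mathbf X}_T)}{a_T}\Big)\le\frac{\|\mathbf X\|_*}\pi\ln\frac{3n+2\|\hat{\mathbf X}_T\|_*/a_T}{\operatorname{erank}(\mathbf X)}.$$
Lemma 1 gives $\|\hat{\mathbf X}_T\|_*\le(K/10+1/8)b_T$. The numerator inside the logarithm is therefore at most $(1.6K+5)n\le3Kn$.

*(iii) The quadratic term.* For $t\ge\tau$, (7) implies $\frac94b_t^2\ge F_t^2+b_T^2/K^2$. Comparison with an integral yields
$$\sum_{t\ge\tau}\frac{\|\hat{\mathbf x}_t\|^2}{b_t^2}\le\tfrac94\ln\big(1+\tfrac54K^2\big)\le\tfrac94\ln(1.3K^2).$$
Using $\sqrt x\le x/3+3/4$, the contribution is at most
$$\tfrac38\sqrt{\ln(1.3K^2)}\,\|\mathbf X\|_*\le\big(\tfrac14\ln K+0.32\big)\|\mathbf X\|_*.$$

For $K\ge9/2$, one has $\frac2\pi\ln(3K)+\frac14\ln K+0.32\le\ln K+1$. Combining the three parts with (12) and (8) gives
$$J_T(\hat{\mathbf X}_T)\le\Big(\frac1\pi\ln\frac n{\operatorname{erank}(\mathbf X)}+\ln K+1\Big)J_T(\mathbf X)+\Delta.$$
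The claim follows from (11) and $J_T^*\le J_T(\mathbf X)$. ∎

### D. Proof of Proposition 4

*Upper bound.* Run Algorithm 1 on slices, with $n=MN$ and the Frobenius norm as the Euclidean norm. Keep one Gram matrix for each unfolding. Let $\phi_t$ be the average of the three functions (1) obtained by substituting $\mathcal A_k(\mathbf X)$ for $\mathbf x$, and let
$$\nu_t=\min_{\mathbf X}\Big\{f_t(\mathbf X)+\tfrac13\sum_k\|\mathcal A_k(\mathbf X)\|_*\Big\}.$$
As before, $\nu_t\le J_T^*$ for $t\le T$.

Each $\mathcal A_k$ is a Frobenius isometry. Hence the gradient of $h_t$ at the released slice is $\frac13\sum_k\mathcal A_k^{-1}(\mathbf Z_t^{(k)})$, where $\mathbf Z_t^{(k)}$ is (3) evaluated in unfolding $k$. Relations (4) and (5) persist.

Let $\kappa$ be the Frobenius norm of the released slice divided by $b_t$. Each $\mathbf Z_t^{(k)}$ has spectral norm at most $1+\kappa/4$. Thus $d_t\le(1+\kappa/4)\nu_t$, which gives (7). Averaging the telescoping argument over $k$ gives (8).

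Lemmas 2 and 3 hold in each unfolding, with blocks in place of columns and $\|\mathbf e'\mathbf Z_t^{(k)}\|^2$ in place of $(\mathbf e'\mathbf z_t)^2$. The weights $\eta_t$ depend only on $K$ and the scales $b_t$, so they are common to all three unfoldings. Averaging over $k$ yields (10), and the proof ends as for Proposition 1.

*Lower bound.* Place the $M\times M$ rank-one stream of Proposition 3 in the first columns of the first $M$ slices, and reveal zeros elsewhere. The planted tensor has regularizer value $s_1$. Unfoldings 1 and 3 of the output both contain the imputed matrix, which gives the factor $2/3$. The overwriting argument of Proposition 3 covers (L1). ∎

### E. Proof of Proposition 5

*Lower bound.* Let $\mathbf u$ be uniform on $[-1,1]^M$. For $t\le M$, let the first column of slice $t$ be $\mathbf u$, with only $u_1,\ldots,u_t$ revealed. All other entries of the tensor are revealed zeros. This rank-one tensor has $\Gamma\le(\sqrt M\|\mathbf u\|)^{2/3}\le M^{2/3}$.

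For an exact-fit scheme, collect the imputed first columns in $\mathbf V\in\mathbb R^{M\times M}$. The function $g(\mathbf V):=\sum_i\sigma_i(\mathbf V)^{2/3}$ is subadditive on matrices [20]. Restricting any PARAFAC decomposition of the output to these entries shows that its $\Gamma$-value is at least $g(\mathbf V)$.

Let $\delta_t$ be the leading $t\times t$ minor of $\mathbf V$, with $\delta_0=1$. In that block, the $(t,t)$ entry is $u_t$. All other entries are determined by $u_1,\ldots,u_{t-1}$ and the scheme's randomness. By induction, almost surely
$$\delta_t=\delta_{t-1}(u_t-\xi_t)\ne0,$$
with $\xi_t$ independent of $u_t$. For every real $\xi$, one has $\mathbb E\ln|u_t-\xi|\ge\mathbb E\ln|u_t|=-1$. Hence $\mathbb E\ln|\det\mathbf V|\ge-M$. The arithmetic–geometric mean and Jensen inequalities now give
$$\mathbb E\,g(\mathbf V)\ge M\,\mathbb E|\det\mathbf V|^{2/(3M)}\ge e^{-2/3}M.$$
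This proves the bound under (L2).

Under (L1), overwrite the observed entries of $\mathbf V$ by the data, and call the correction $\mathbf E$. By subadditivity and $g(\mathbf E)\le M^{2/3}\|\mathbf E\|_F^{2/3}$, the cost is at least
$$g(\mathbf V+\mathbf E)+\frac{\|\mathbf E\|_F^2}{2\lambda}-M^{2/3}\|\mathbf E\|_F^{2/3}.$$
The sum of the last two terms is bounded below by a constant depending only on $M$ and $\lambda$. Multiplying the data by an amplitude that tends to infinity gives the same ratio.

*Upper bound.* Run Algorithm 1 with $n=M$ on the columns of the first unfolding, which arrive $N$ at a time. Put $\rho=\frac1\pi\ln M+9$. For every feasible $\underline{\mathbf X}$, Proposition 1 and the triangle inequality give
$$\|\hat{\mathbf X}_{(1)}\|_*\le\rho\,\|\mathbf X_{(1)}\|_*\le\rho\,\Gamma(\underline{\mathbf X})^{3/2}.$$
Write the singular value decomposition as $\hat{\mathbf X}_{(1)}=\sum_{i\le M}\sigma_i\mathbf u_i\mathbf v_i'$. Each $\mathbf v_i$ reshapes into an $N\times T$ matrix of unit Frobenius norm, whose $g$-value is at most $N^{2/3}$. The singular value decompositions of these matrices yield a PARAFAC decomposition of the output. By Hölder's inequality,
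$$\Gamma(\hat{\underline{\mathbf X}})\le N^{2/3}\sum_{i\le M}\sigma_i^{2/3}\le N^{2/3}M^{1/3}\|\hat{\mathbf X}_{(1)}\|_*^{2/3}\le M^{1/3}N^{2/3}\rho^{2/3}\,\Gamma(\underline{\mathbf X}).\qquad∎$$
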